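# THE PROBABILITY OF FEASIBLE LOADS IN STATIONARY GAS NETWORKS: A SPANNING TREE FORMULA AND A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the probability that a Gaussian load vector is feasible in a passive stationary gas network. For every graph, we write this probability as a sum of explicit integrals indexed by spanning trees.

Suppose that the treewidth is bounded and that the loads are independent up to a fixed number of common factors. If every load has an independent random part and signs are unrestricted, we compute the probability deterministically with error $2^{-d}$. The time is polynomial in $d$, the input length and a scale parameter $\kappa$ of the data. With sign restrictions and nodes without load, we compute the probability of infeasibility with relative error $\varepsilon$ in time polynomial in $1/\varepsilon$, the input length and $\kappa$, provided that upper and lower pressure bounds at different nodes are separated.

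Unless $\mathsf P=\mathsf{NP}$, the first result extends neither to planar graphs nor to trees with arbitrary correlations. It therefore holds for a minor-closed class of graphs exactly when the class has bounded treewidth.

*Key words and phrases.* Gas networks, probabilistic constraints, star-shapedness, matrix-tree theorem, treewidth, computational complexity.

## 1. Introduction and motivation.

In this paper, we ask for which gas networks the probability of a feasible load can be computed efficiently.

A load vector is feasible if it can be transported without violating the pressure bounds. Let $M$ be the set of these vectors. Optimization with probabilistic constraints requires the number $\mathbb P(\xi\in M)$ for a random load $\xi$. For $\xi\sim\mathcal N(\mu,RR^T)$, the established tool is the spheric-radial decomposition

$$\mathbb P(\xi\in M)=\int_{\mathbb S^{n-1}}\mu_\chi\{t\ge0\mid \mu+tRv\in M\}\,d\mu_\eta(v),\tag{1}$$

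where $\mu_\chi$ is the $\chi$-distribution with $n$ degrees of freedom and $\mu_\eta$ is uniform on the sphere. It is applied to trees and a single cycle in [9], and to trees with compressors in [11]. Kernel density estimation [18] and stochastic finite volumes [13] have also been used.

To simplify the integrand in (1), Gugat, Schultz and Schuster [10] study the shape of the feasible set. For a single entry and overlapping pressure intervals, they prove convexity on linear graphs and star-shapedness on trees (see also [17]). Two difficulties remain. Cycles make the description of $M$ implicit, and even on a tree, the sphere still has to be sampled. Monte Carlo sampling needs a number of points that is exponential in the number of correct digits, and it can miss rare failures altogether.

General results do not remove these difficulties. Randomized integration with small relative error is available for convex sets [1], but the method of [5] for star-shaped sets needs a large kernel. Bounded treewidth helps in approximate optimization over networks [2], and the validation of bookings is coNP-hard [20], but neither result concerns the measure of $M$.

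We consider passive networks and prove the following. The parameter $\kappa$ is defined in Section 2. It bounds the data and the reciprocals of the pipe coefficients and of the nonzero individual standard deviations.

* On every graph, integrals over $M$ are sums of explicit integrals over spanning trees (Theorem 3.1).
* Fix the treewidth and the number of common factors of the otherwise independent Gaussian loads. If all loads have an independent random part and unrestricted sign, the probability can be computed to $d$ digits in time polynomial in $d$, $\kappa$ and the input length (Theorem 4.4). The number of cycles is not restricted.
* If we also allow sign restrictions and nodes without load, and the pressure bounds are separated, then the probability of infeasibility can be approximated with relative error in polynomial time, again counting $\kappa$. If the intervals overlap, so can the probability of feasibility (Theorem 4.6). Here the scaling argument behind the star-shapedness in [10] is essential.
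* Computing $d$ digits is NP-hard on planar graphs, on trees with arbitrarily many factors, and on stars whose center has no load (Theorems 5.1 and 5.2).

As far as we know, Theorem 4.4 is new even for trees. The polynomials have high degree, and we make no claim about practical running times.

Several ideas come from elsewhere. Trading a random source for the state, a Jacobian and Fourier variables is familiar in physics [15]. Spanning tree expansions of volumes are known for zonotopes [19] and for the Kuramoto model [4]. We also use variable elimination [7] and geometrically graded polynomial approximation [12]. The main step is Lemma 4.1, which shows that integrating out any number of nodes creates singularities only on a small, fixed family of hyperplanes.

Section 2 introduces the model, and Section 3 gives the formula. Section 4 contains the algorithms and Section 5 the hardness results.

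## 2. Mathematical modeling.

### 2.1. Model description.

Let $G=(\mathcal V^+,\mathcal E)$ be a connected simple graph with $\mathcal V^+=\{0,\dots,n\}$ and $n\ge1$. Each edge $e$ is oriented arbitrarily, with foot $f(e)$ and head $h(e)$. The incidence matrix $A^+$ has entry $1$ at the head and $-1$ at the foot. Deleting row $0$ gives $A$.

We write $x_v=p_v^2$ for the squared pressure and $\Delta_ex=x_{f(e)}-x_{h(e)}$. A *state* for the load $b\in\mathbb R^n$ is a pair $(x,q)$ with

$$Aq=b,\qquad \Delta_ex=\phi_e\,q_e|q_e|\quad(e\in\mathcal E),\tag{2}$$

where $\phi_e>0$. Node $0$ balances the other loads. For bounds $x^{\min}\le x^{\max}$, the feasible set is

$$M=\{b\in\mathbb R^n\mid b\text{ has a state with }x^{\min}\le x\le x^{\max}\}.$$

Sign restrictions are described by a cone $C=C_1\times\dots\times C_n$, where each $C_v$ is $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$. The single-entry model of [9, 10] has $C=\mathbb R^n_{\ge0}$.

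The random loads are

$$\xi_v=\mu_v+\sum_{j=1}^rF_{vj}z_j+\sigma_v\zeta_v\qquad(v=1,\dots,n),\tag{3}$$

where all $z_j$ and $\zeta_v$ are independent standard Gaussians. The $z_j$ are common factors, such as temperature. For each $v$ we assume that either $\sigma_v>0$ or $\xi_v\equiv0$. In the second case, $v$ is a *junction*. We want to compute

$$\mathcal P=\mathbb P(\xi\in M\cap C).$$

Shifting all bounds by a constant does not change $M$. Neither does multiplying the bounds and all $\phi_e$ by the same positive number. We therefore normalize the bounds to lie in $[0,1]$.

**Definition 2.1.** An *instance* consists of $G$, $C$ and rational data $x^{\min},x^{\max},\phi_e,\mu_v,F_{vj},\sigma_v^2$, of total encoding length $L$, together with an integer $\kappa\ge2$ such that

$$\kappa^{-1}\le\phi_e\le\kappa,\qquad|\mu_v|,|F_{vj}|\le\kappa,\qquad\kappa^{-1}\le\sigma_v\le\kappa\ \text{ unless $v$ is a junction}.$$

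To *eliminate* a node means to make its neighbors pairwise adjacent and then delete it. A graph has *treewidth* at most $w$ if its nodes can be eliminated in an order in which each has at most $w$ neighbors when its turn comes. For fixed $w$, such an order can be found in polynomial time [3]. Trees have treewidth $1$. Cactus graphs and series-parallel graphs have treewidth at most $2$.

The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in the parameters of the statement being proved. This polynomial may depend on $w$ and $r$ when they are fixed.

### 2.2. Model characterization.

The next lemma collects standard facts (cf. [6, 9, 10]). For $i\ne j$, put $c_{ij}=x_i^{\max}-x_j^{\min}$.

**Lemma 2.2.** *Every $b\in\mathbb R^n$ has a state. The flow is unique, and $x$ is unique up to an additive constant. The functions $g_{ij}(b)=x_i-x_j$ have the following properties.*

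1. *$g_{ij}(\lambda b)=\lambda^2g_{ij}(b)$ for $\lambda\ge0$.*
2. *$b\in M$ if and only if $g_{ij}(b)\le c_{ij}$ for all $i\ne j$.*
3. *$|g_{ij}(b)-g_{ij}(b')|\le n\,(\max_e\phi_e)\,(\|b\|_1+\|b'\|_1)\,\|b-b'\|_1$.*

*Proof.* Minimize $\sum_e\phi_e|q_e|^3/3$ subject to $Aq=b$. The minimizer and its Lagrange multipliers give a state.

Let $(x,q)$ and $(x',q')$ be states for $b$ and $b'$. Then $q_e-q_e'$ has the sign of $\Delta_e(x-x')$. Hence the flow $q-q'$ has no directed cycle, and it decomposes into paths of total value at most $\|b-b'\|_1$. Thus $|q_e-q'_e|\le\|b-b'\|_1$. This gives uniqueness, and also $|q_e|\le\|b\|_1$. Summing (2) along a path from $i$ to $j$ gives statement 3.

Statement 1 holds because $(\lambda^2x,\lambda q)$ is a state for $\lambda b$. Statement 2 says that there is a constant $t$ with $x_j^{\min}-x_j\le t\le x_i^{\max}-x_i$ for all $i,j$. □

## 3. A spanning tree formula for the feasible set.

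On a graph with cycles, the pressures depend implicitly on the loads. The loads, however, are explicit functions of the pressures. Define

$$\psi_e(t)=\operatorname{sign}(t)\sqrt{|t|/\phi_e},\qquad B(x)=A\big(\psi_e(\Delta_ex)\big)_{e\in\mathcal E},$$

and consider the lower faces of the pressure box,

$$Q_k=\{x\mid x^{\min}\le x\le x^{\max},\ x_k=x_k^{\min}\}\qquad(k=0,\dots,n).$$

We integrate over $Q_k$ with respect to the $n$ coordinates other than $x_k$. Let $\mathcal T$ be the set of spanning trees of $G$.

**Theorem 3.1.** *For every bounded Borel function $\rho:\mathbb R^n\to\mathbb C$,*

$$\int_M\rho(b)\,db=\sum_{k=0}^n\ \sum_{T\in\mathcal T}\ \int_{Q_k}\rho(B(x))\prod_{e\in T}\psi_e'(\Delta_ex)\,dx.\tag{4}$$

*Proof.* A feasible pressure vector can be lowered by a constant until it meets a lower bound. Hence $M=\bigcup_kB(Q_k)$, and $M$ is compact. By Lemma 2.2, $B$ is injective on the hyperplane $H_k=\{x_k=x_k^{\min}\}$.

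Partition $H_k$ according to which of the functions $\Delta_ex$ $(e\in\mathcal E)$ and $x_j-x_j^{\min}$ $(j\neq k)$ vanish. Let $H_k^\circ$ be the part where none vanishes. Every other part is relatively open in an affine space of dimension less than $n$, and the restriction of $B$ to that part is smooth. Its image is therefore a null set.

The sets $B(Q_k\cap H_k^\circ)$ are disjoint. Indeed, suppose that $x\in Q_k\cap H_k^\circ$ and $x'\in Q_j$ have the same image, where $j\ne k$. Then $x'-x$ is constant. This constant is nonnegative by coordinate $k$ and negative by coordinate $j$, a contradiction.

On $H_k^\circ$, the derivative of $-B$ is the weighted Laplacian $A^+\operatorname{diag}(\psi_e'(\Delta_ex))(A^+)^T$ without row $0$ and column $k$. By Kirchhoff's matrix-tree theorem, every cofactor of this Laplacian equals $\sum_T\prod_{e\in T}\psi_e'(\Delta_ex)>0$. The change of variables $b=B(x)$ gives (4). □

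**Corollary 1.** *Let $M_T$ be the feasible set of the network that uses only the pipes of $T$, with the same bounds. Then*

$$\operatorname{vol}(M)=\sum_{T\in\mathcal T}\operatorname{vol}(M_T).$$

*Proof.* Apply (4) with $\rho=1$ to $G$ and to each $T$. □

**Example 1:** Let all intervals be $[0,1]$ and all $\phi_e=1$. For a path with two edges, the feasible flows form two unit squares and two quarter discs. Since $|\det A|=1$, the feasible set has area $2+\pi/2$. A triangle has three such spanning trees, so its feasible set has area $6+3\pi/2$. No cycle equation has to be solved.

## 4. Computation of the probability in graphs of bounded treewidth.

Throughout this section, $w\ge1$ and $r\ge0$ are fixed, and $G$ has treewidth at most $w$. We first treat integrals with one factor for each node and each edge. Afterwards, we bring (4) into this form.

Fix a node $k$, a rational number $x_k\in[0,1]$, rational intervals $I_v\subseteq[0,1]$ for $v\ne k$, and a finite set $\mathcal A$ of labels. Consider

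$$Z=\sum_{\alpha\in\mathcal A^{\mathcal V^+}}\ \int_{\prod_{v\ne k}I_v}\ \prod_{v}a_v(\alpha_v)\prod_eW_e(\alpha_{f(e)},\alpha_{h(e)};\Delta_ex)\,dx.\tag{5}$$

We say that (5) has *size at most $s$* if the following conditions hold for a given power of two $\eta\in[2^{-s},1]$.

* The numbers $n$ and $|\mathcal A|$ and the encoding lengths of $x_k$ and the intervals are at most $s$. Moreover, $|a_v|\le2^s$.
* For all labels, each of the two functions $t\mapsto W_e(\alpha,\beta;\pm t)$ on $(0,1]$ extends holomorphically, with modulus at most $2^s$, to
$$\Omega=\bigcup_{t\in[0,1]}\{u\in\mathbb C\mid|u-t|<(t+\eta)/2\}.$$
* The weights $a_v(\alpha)$, and the first $D$ Taylor coefficients of these extensions at a rational $t\in[0,1]$, can be computed with error $2^{-D}$ in time polynomial in $s$, $D$ and the length of $t$.

Let $S,U\subseteq\mathcal V^+$ be disjoint with $|S|\le w+1$. Take a product of some of the factors in (5) that involve only nodes of $S\cup U$. Sum over the labels in $U$ and integrate over $x_u\in I_u$ for $u\in U\setminus\{k\}$. We call the result a *partial integral with scope $S$*. For fixed labels in $S$, it is a function on $[0,1]^{S\setminus\{k\}}$.

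The *marks* of $S$ are the variables $x_v$ $(v\in S\setminus\{k\})$, the constants $0$, $1$ and $x_k$, and the endpoints of all intervals $I_v$. Put

$$t_j=\eta\big((5/4)^j-1\big),\qquad j=0,\dots,J,$$

where $J=O(s)$ is the first index with $t_J\ge1$. Cut the cube along all hyperplanes on which a nonconstant difference of two marks equals some $\pm t_j$. The resulting open polytopes are the *cells* of $S$. There are polynomially many, because the dimension is fixed.

On a cell, the order of the marks is constant. If $\ell$ is a nonnegative difference of marks and $x,x^0$ lie in the same cell, then

$$|\ell(x)-\ell(x^0)|\le\tfrac14\big(\ell(x^0)+\eta\big).\tag{6}$$

**Lemma 4.1.** *There is a number $K=2^{\mathrm{poly}(s)}$ with the following property. On every cell and for all labels, every partial integral $\Phi$ satisfies $|\Phi|\le K$. For every $D$, it differs there by at most $K2^{-D}$ from a polynomial of degree at most $D$.*

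*Proof.* Fix a cell and a point $x^0$ in it. The marks divide $[0,1]$ into gaps. Each gap is either contained in $I_u$ or disjoint from its interior. Split the domain of integration according to the gap containing each integration variable and the order of the variables within each gap. For a variable in the gap between the marks $m<m'$, substitute

$$x_u=(1-\theta_u)m+\theta_um',\qquad0<\theta_u<1.$$

Each piece becomes an integral over a set of vectors $\theta$ that does not depend on $x$. The Jacobian is a product of gap lengths.

On each piece, every difference $\Delta_ex$ in the integrand has a fixed sign. We claim that its absolute value is a convex combination of nonnegative differences of marks, with coefficients depending only on $\theta$. If both ends are integration variables in the same gap, it is a convex combination of $0$ and the gap length. Otherwise, write each end as a convex combination of the endpoints of its gap, or as itself if it is a mark. Every mark used for the upper end is at least every mark used for the lower end. Multiplying the two sets of coefficients proves the claim.

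Now let $x$ be in the cell, and substitute $x^0+\lambda(x-x^0)$ into these formulas for complex $\lambda$ with $|\lambda|<2$. By (6) and the claim, an edge argument with value $t\in[0,1]$ at $\lambda=0$ moves by less than $(t+\eta)/2$. It therefore stays in $\Omega$. Every gap length keeps modulus at most $2$.

Consequently, $\lambda\mapsto\Phi(x^0+\lambda(x-x^0))$ extends holomorphically from $[0,1]$ to $|\lambda|<2$. There are at most $|\mathcal A|^{n+1}$ labelings and $O(n)^{n}$ assignments of variables to gaps. For each assignment, the $\theta$-domains have total volume $1$. Thus the extension is bounded by some $K=2^{\mathrm{poly}(s)}$.

By Cauchy's estimate, its Taylor polynomial of degree $D$ has error at most $K2^{-D}$ at $\lambda=1$. The same integral representation shows that $\Phi$ is analytic near $x^0$ in all its variables. Hence the value just obtained is the value at $x$ of the multivariate Taylor polynomial of $\Phi$ about $x^0$. □

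**Lemma 4.2.** *An expression (5) of size at most $s$ can be computed with error $2^{-d}$ in time polynomial in $s$ and $d$.*

*Proof.* Let $\Pi$ be the $L^2$-projection, on each cell separately, onto the polynomials of degree at most $D$. We first show that

$$\|\Pi\Phi\|_\infty\le\Lambda\|\Phi\|_\infty,\qquad\Lambda=2(2D)^{w+1},\tag{7}$$

for every bounded measurable $\Phi$. Let a polynomial of degree at most $D$ attain its maximal modulus on a closed cell at $x^*$. Markov's inequality along segments shows that the modulus is at least half this maximum on the copy of the cell shrunk towards $x^*$ by the factor $1/(4D^2)$. So the maximum is at most $\Lambda$ times the root mean square over the cell. Since $\Pi$ does not increase the root mean square, (7) follows.

*The algorithm.* Start with the list of all factors of (5), and process the nodes in an elimination order of width $w$. At node $v$, multiply all functions in the list whose scope contains $v$. Sum over $\alpha_v$ and, if $v\ne k$, integrate over $I_v$. Replace the multiplied functions by the result.

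Every scope is a clique of the current graph, so each product involves at most $w+1$ nodes. Every function in the list is a partial integral, and the last one is $Z$.

We carry this out with cellwise polynomials. The initial edge factors are replaced by their Taylor polynomials at the points $t_j$, separately for the two signs. After each step we apply $\Pi$. Initially and after each step, we round the coefficients to dyadic rationals with uniform error at most $2^{-D}$.

*The error.* Let $\epsilon_j$ bound the uniform errors of all functions after $j$ steps. We can take $\epsilon_0=2K2^{-D}$. As long as $\epsilon_j\le1$, multiplication, summation and integration increase the error by at most a factor $K_1=2^{\mathrm{poly}(s)}$, which does not depend on $D$. Apply Lemma 4.1 to the exact result of the step and use (7). This gives the bound

$$\epsilon_{j+1}=\Lambda K_1\epsilon_j+(\Lambda+1)K2^{-D}+2^{-D}.$$

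Hence $\epsilon_j\le(4\Lambda K_1K)^{j+1}2^{-D}$. Since $\log\Lambda=O(\log D)$, some $D=\mathrm{poly}(s,d)$ makes all these errors at most $2^{-d}$.

*The running time.* A step involves at most $|\mathcal A|^{w+1}$ labelings. The cells of a scope refine the cylinders over the cells of its subsets, and they respect the intervals $I_v$. Each product is therefore a polynomial of degree $\mathrm{poly}$ on each cell, in at most $w+1$ variables.

The inner products needed for $\Pi$ are integrals of such polynomials over rational polytopes of fixed dimension. Triangulation gives them exactly in polynomial time, and the Gram systems can be solved exactly. Finally, every cell contains a cube of side $2^{-\mathrm{poly}}$, and each stored polynomial is bounded there by $K+1$. Its coefficients thus have modulus at most $2^{\mathrm{poly}}$. After rounding, their lengths are polynomially bounded, uniformly over all steps. □

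Next we apply this to loads with a small additional noise. Let $\zeta'$ be a standard Gaussian vector in $\mathbb R^n$, independent of $z$ and $\zeta$, and put

$$\mathcal P_\tau=\mathbb P(\xi\in C,\ \xi+\tau\zeta'\in M).$$

**Lemma 4.3.** *For every instance and every $\tau$ with $1/\tau\in\mathbb N$, the number $\mathcal P_\tau$ can be computed with error $2^{-d}$ in time polynomial in $L,\kappa,1/\tau$ and $d$.*

*Proof.* It suffices to achieve error $O(2^{-d})$ in each of four steps.

*Step 1: Removing the common factors.* Let $\mathcal P_\tau(z)$ be the conditional probability given $z$, and let $\gamma_r$ be the density of $z$. Conditionally on $\xi$, the vector $z$ has a Gaussian density $\gamma(\cdot\mid\xi)$ with covariance

$$\Theta=\Big(I+\sum_{v:\,\sigma_v>0}\sigma_v^{-2}F_v^TF_v\Big)^{-1}\succeq(1+nr\kappa^4)^{-1}I,$$

where $F_v$ is row $v$ of $F$. With $\chi(b)=1_C(b)\,\mathbb P(b+\tau\zeta'\in M)$, Bayes' formula gives

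$$\delta^r\sum_{z\in\delta\mathbb Z^r}\gamma_r(z)\mathcal P_\tau(z)=\mathbb E\Big[\chi(\xi)\ \delta^r\sum_{z\in\delta\mathbb Z^r}\gamma(z\mid\xi)\Big].$$

By Poisson summation, the factor after $\chi(\xi)$ differs from $1$ by at most $\sum_{j\in\mathbb Z^r\setminus\{0\}}\exp(-2\pi^2j^T\Theta j/\delta^2)$. This is at most $2^{-d}$ for a suitable $\delta=1/\mathrm{poly}$. The left side then approximates $\mathbb E\chi(\xi)=\mathcal P_\tau$, and its weights sum to at most $2$. By the decay of $\gamma_r$, we may truncate it to $\|z\|_\infty\le\mathrm{poly}$. Since $r$ is fixed, polynomially many terms remain.

For each remaining $z$, we have $\mathcal P_\tau(z)=\int_M\prod_v\rho_v(b_v)\,db$. Here $\rho_v$ is the density of $\nu_v*\mathcal N(0,\tau^2)$, and $\nu_v$ is the conditional law of $\xi_v$ restricted to $C_v$, without normalization.

*Step 2: Fourier expansion.* On $M$ we have $|q_e|\le\sqrt\kappa$, so $M\subseteq[-n\kappa,n\kappa]^n$. Also $\rho_v\le1/\tau$. It is therefore enough to approximate each $\rho_v$ on $[-n\kappa,n\kappa]$ with a suitable uniform error $2^{-\mathrm{poly}}$.

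The function $\rho_v$ is dominated by a Gaussian density with polynomially bounded mean and variance. Its periodization with period $2\pi/\omega$ has the required accuracy for some integer $1/\omega=\mathrm{poly}$. The Fourier coefficients of the periodization are

$$a_{v,j}=\frac\omega{2\pi}\,e^{-\tau^2\omega^2j^2/2}\int e^{-\mathrm i\omega jt}\,d\nu_v(t).$$

Thus we may truncate to $|j|\le\mathrm{poly}$. The last integral is $1$ at a junction. Otherwise, it is a Gaussian integral with polynomially bounded parameters. It can be computed to any number of digits in polynomial time by truncating the range and expanding the exponential.

We have now replaced $\prod_v\rho_v$ by

$$\tilde\rho(b)=\prod_{v=1}^n\ \sum_{|j|\le\mathrm{poly}}a_{v,j}e^{\mathrm i\omega jb_v}.$$

The modulus and the Lipschitz constant of $\tilde\rho$ are at most $2^{\mathrm{poly}}$. Apply Theorem 3.1 to $\tilde\rho$.

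*Step 3: Regularization.* In (4), including the definition of $B$, replace $\psi_e$ by

$$\psi_{e,\eta}(t)=\operatorname{sign}(t)\big(\sqrt{|t|+\eta}-\sqrt\eta\big)/\sqrt{\phi_e}.$$

We have $0\le\psi'_{e,\eta}\le\psi'_e$ and

$$|\psi_e-\psi_{e,\eta}|\le\sqrt{\kappa\eta},\qquad\int_{-1}^1(\psi'_e-\psi'_{e,\eta})\le2\sqrt{\kappa\eta},\qquad\int_{-1}^1\psi_e'\le2\sqrt\kappa.$$

For fixed $k$ and $T$, the map $x\mapsto(\Delta_ex)_{e\in T}$ preserves volume and sends $Q_k$ into $[-1,1]^n$. Replacing the factors one at a time shows that each integral changes by at most $2^{\mathrm{poly}}\sqrt\eta$. There are at most $(n+1)^n$ integrals, so some $\eta=2^{-\mathrm{poly}}$ is sufficient.

*Step 4: Encoding the trees by labels.* Fix $k$. Give each node $v$ a frequency $j_v$ with weight $a_{v,j_v}$, where $j_0=0$ has weight $1$. Then

$$\sum_vj_v(Aq)_v=\sum_e(j_{h(e)}-j_{f(e)})q_e.$$

In addition, every $v\neq k$ chooses a neighbor as its parent and a depth in $\{1,\dots,n\}$. Node $k$ has no parent and depth $0$. All other labels get weight $0$. The choices in which each depth exceeds that of the parent by one correspond bijectively to the spanning trees.

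Define $W_e$ as the product of

$$\exp\big(\mathrm i\omega(j_{h(e)}-j_{f(e)})\psi_{e,\eta}(t)\big)$$

and one of the following factors:

* $1$, if neither end of $e$ is the parent of the other;
* $\psi'_{e,\eta}(t)$, if exactly one end is the parent of the other and their depths fit;
* $0$, otherwise.

With $I_v=[x_v^{\min},x_v^{\max}]$ and $x_k=x_k^{\min}$, expression (5) is exactly the regularized $k$-th term of (4).

For $u\in\Omega$ we have $\operatorname{Re}(u+\eta)>\eta/2$ and $|u+\eta|<3$. So the functions $W_e(\alpha,\beta;\pm t)$ extend holomorphically to $\Omega$, with bound $2^{\mathrm{poly}}$. Their Taylor coefficients are obtained by power series arithmetic. Thus (5) has polynomial size, and Lemma 4.2 applies. □

**Theorem 4.4.** *Fix $w$ and $r$. Consider instances of treewidth at most $w$, with $r$ common factors, without junctions and with $C=\mathbb R^n$. There is a deterministic algorithm that computes $\mathcal P$ with error at most $2^{-d}$ in time polynomial in $L$, $\kappa$ and $d$.*

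*Proof.* Put $\tau=1/(2\kappa)$ and replace each $\sigma_v^2$ by $\sigma_v^2-\tau^2$. This gives an instance with parameter $2\kappa$ whose value $\mathcal P_\tau$ is the original $\mathcal P$. Apply Lemma 4.3. □

**Remark 1.** The pressure bounds in Theorem 4.4 are arbitrary. Since $|\partial^2\mathcal P/\partial\mu_v^2|\le2\kappa^2$, difference quotients also give $\nabla_\mu\mathcal P$ to $d$ digits in polynomial time.

**Remark 2.** A compressor edge with $x_{h(e)}=u_ex_{f(e)}$, as in [10, 11], can be removed if it lies on no cycle. Before normalizing, divide the bounds and pipe coefficients on its head side by $u_e$. Then contract the edge, adding the two loads and intersecting the two intervals. If the intersection is empty, no load is feasible. Otherwise, Theorem 4.4 applies to the resulting passive network, with the parameter $\kappa$ of that network.

For junctions and sign restrictions, the extra noise in $\mathcal P_\tau$ does change the probability. We control this change by dilations. Let $X\subseteq\mathbb R^n$ be the subspace of loads that vanish at all junctions.

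**Lemma 4.5.** *Let $X\ne\{0\}$, $\beta\in(0,1)$ and $d\in\mathbb N$. One can choose $\delta\in(0,\frac12]$ with $1/\delta$ polynomial in $L,\kappa,d$ and $1/\beta$ such that*

$$|\mathbb P(\xi\in\lambda Y)-\mathbb P(\xi\in Y)|\le\beta\,\mathbb P(\xi\in Y)+2^{-d}$$

*for all Borel sets $Y\subseteq X$ and all $\lambda$ with $|\lambda-1|\le\delta$.*

*Proof.* Choose $R=\mathrm{poly}$ with $\mathbb P(\|\xi\|_2>R/2)\le2^{-d}$. The part of $Y$ outside the ball of radius $R$ contributes between $0$ and $2^{-d}$ to either probability.

On $X$, the vector $\xi$ has a Gaussian density $\varphi$ with covariance at least $\kappa^{-2}I$. Hence $\|\nabla\log\varphi(y)\|_2\le\kappa^2\|y-\mu\|_2$. For $\|y\|_2\le R$ this gives

$$\Big|\log\frac{\lambda^{\dim X}\varphi(\lambda y)}{\varphi(y)}\Big|\le\delta\big(2n+\kappa^2R(2R+\|\mu\|_2)\big).$$

Choose $\delta$ so that the right side is at most $\beta/2$, and integrate over the rest of $Y$. □

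**Theorem 4.6.** *Fix $w$ and $r$. Consider instances of treewidth at most $w$ with $r$ common factors, allowing junctions and sign restrictions. Assume that $|c_{ij}|\ge1/\kappa$ for all $i\ne j$. For $\varepsilon\in(0,1)$, a number $\widehat{\mathcal P}$ with*

$$|\widehat{\mathcal P}-\mathcal P|\le\varepsilon\,(1-\mathcal P)$$

*can be computed deterministically in time polynomial in $L,\kappa$ and $1/\varepsilon$. If $c_{ij}\ge1/\kappa$ for all $i\neq j$, then one can also ensure $|\widehat{\mathcal P}-\mathcal P|\le\varepsilon\,\mathcal P$.*

*Proof.* If $X=\{0\}$, the signs of the $c_{ij}$ determine $\mathcal P\in\{0,1\}$. So let $v$ be a node with $\sigma_v>0$. Then

$$1-\mathcal P\ge\mathbb P(\xi_v>n\kappa)\ge2^{-\mathrm{poly}(L,\kappa)}.$$

If all $c_{ij}\ge1/\kappa$, Lemma 2.2 shows that $M$ contains all $b$ with $\|b\|_1\le1/(n\kappa)$. Then $M\cap C\cap X$ contains a cube in $X$ of side $1/(n^2\kappa)$ with a vertex at $0$. In this case $\mathcal P\ge2^{-\mathrm{poly}(L,\kappa)}$ as well.

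Put $\beta=\varepsilon/(4(n+1)^2)$. Choose $d=\mathrm{poly}$ such that $4(n+1)^22^{-d}$ is at most $\varepsilon/2$ times these lower bounds. Take $\delta$ from Lemma 4.5.

Outside an event of probability at most $2^{-d}$, both $\|\xi\|_1$ and $\|\zeta'\|_1$ are polynomially bounded. By statement 3 of Lemma 2.2, we can choose $\tau=1/\mathrm{poly}$ so that outside this event

$$|g_{ij}(\xi+\tau\zeta')-g_{ij}(\xi)|\le\frac\delta{2\kappa}\le\frac\delta2|c_{ij}|\qquad\text{for all }i\ne j.\tag{8}$$

Let $E$ be the event that (8) holds, $\xi\in C$, and exactly one of $\xi$ and $\xi+\tau\zeta'$ lies in $M$. Then $|\mathcal P_\tau-\mathcal P|\le\mathbb P(E)+2^{-d}$.

On $E$, some pair satisfies $|g_{ij}(\xi)-c_{ij}|\le\delta|c_{ij}|/2$. Put $Y_{ij}=\{b\in X\mid g_{ij}(b)>c_{ij}\}$. By homogeneity,

$$\lambda Y_{ij}=\{b\in X\mid g_{ij}(b)>\lambda^2c_{ij}\}.$$

The two sets $(1\pm\delta)Y_{ij}$ are nested, and $\xi$ lies in exactly one of them. Since $\mathbb P(\xi\in Y_{ij})\le1-\mathcal P$, Lemma 4.5 yields

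$$\mathbb P(E)\le2(n+1)^2\big(\beta(1-\mathcal P)+2^{-d}\big).$$

If all $c_{ij}$ are positive, the set $Y=M\cap C\cap X$ is star-shaped with respect to $0$. On $E$ we have $g_{ij}(\xi)\le(1+\delta/2)c_{ij}$ for all pairs, and $g_{ij}(\xi)\ge(1-\delta/2)c_{ij}$ for some pair. Thus $\xi\in(1+\delta)Y\setminus(1-\delta)Y$. These sets are nested, so Lemma 4.5 also gives

$$\mathbb P(E)\le2(\beta\mathcal P+2^{-d}).$$

Let $\widehat{\mathcal P}$ be the approximation of $\mathcal P_\tau$ from Lemma 4.3. Both claims follow from the choice of $\beta$ and $d$. □

**Remark 3.** The condition $c_{ij}\ge1/\kappa$ is the hypothesis $p_i^{\max}\ge p_j^{\min}$ of [10] with a margin. It holds, for example, if all nodes have the same nondegenerate pressure interval, normalized to $[0,1]$.

## 5. Hardness in planar graphs and in tree-structured graphs.

We now show which assumptions cannot be dropped. For readability, the instances are described before their bounds are normalized.

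We use *positive planar 1-in-3-SAT*, which is NP-complete [14]. Its input is a family of clauses, each consisting of three variables, whose variable-clause incidence graph is planar. The question is whether some assignment makes exactly one variable in each clause true.

**Theorem 5.1.** *Consider instances without junctions, with $\kappa=n^4$ and with $c_{ij}\ge1/\kappa$ for all $i\ne j$. It is NP-hard to distinguish $\mathcal P\ge2^{-n^2}$ from $\mathcal P\le2^{-n^3}$ in each of the following cases:*

*(a) $G$ is planar, the loads are independent and $C=\mathbb R^n$.*

*(b) $G$ is a tree of depth two and $r$ is unrestricted. Here $C$ can be either $\mathbb R^n$ or $\mathbb R^n_{\ge0}$.*

*Proof.* Let $\theta>0$ be a small rational absolute constant. A node is *narrow* if its interval is $[-\theta,\theta]$. All intervals below contain this one. We may assume that $n$ exceeds an absolute constant, since smaller formulas can be decided directly. The conditions on $\kappa$ and $c_{ij}$ will then hold.

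*Part I: The planar network.* All pipes have $\phi_e=1$. Nodes that are not narrow have the interval $[-\theta,1+\theta]$.

For each variable $i$, take a cycle $u_i,s_i,u_i',t_i$ and a leaf $t_i'$ attached to $t_i$. For each clause, take a node adjacent to the nodes $u_i$ of its three variables. The nodes $s_i,t_i'$ and the clause nodes are narrow and have mean load $1$. The nodes $t_i$ have mean load $-2$. All these loads have standard deviation $n^{-4}$, and we call them *tight*.

One of the nodes $u_i$ is node $0$. The other nodes $u_i,u_i'$ have mean $0$ and standard deviation $n$. If necessary, connect the components by bridges between nodes $u_i$. The graph is planar.

Suppose that the load is feasible and that every tight load is within $\theta$ of its mean. In the limiting case $\theta=0$, the balance at $t_i'$ forces $x_{t_i}=1$. With $y=x_{u_i}$ and $y'=x_{u_i'}$, the balances at $s_i$ and $t_i$ become

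$$\sqrt y+\sqrt{y'}=1,\qquad\sqrt{1-y}+\sqrt{1-y'}=1.$$

On $[0,1]$ we have $\sqrt y+\sqrt{1-y}\ge1$, with equality only at the endpoints. Adding the two equations gives $y\in\{0,1\}$.

This argument involves only five nodes. By compactness, there is an absolute $\theta\in(0,1/50]$ for which $x_{u_i}$ must be within $1/50$ of some $y_i\in\{0,1\}$. The flow from $u_i$ to an adjacent clause node is then within $1/5$ of $y_i$. For each clause, the sum of its three $y_i$ differs from $1$ by at most $3/5+\theta<1$. So the formula is satisfiable.

If the formula is unsatisfiable, feasibility therefore requires a tight load to deviate by more than $\theta$. Hence

$$\mathcal P\le2n\exp(-\theta^2n^8/2)\le2^{-n^3}.\tag{9}$$

Conversely, let $(y_i)$ be a satisfying assignment. Set $x_{u_i}=y_i$, $x_{u_i'}=1-y_i$, $x_{t_i}=1$, and $x=0$ at all narrow nodes. This vector has distance at least $\theta$ from every bound. Its load $b^*=B(x)$ equals the mean at each tight node, and it satisfies $\|b^*\|_\infty\le n$ and $\|b^*\|_1=O(n)$.

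By Lemma 2.2, changing every load by $O(n^{-4})$ changes each $g_{ij}$ by $O(1/n)$ and preserves feasibility. Each $\xi_v$ lies within $n^{-4}$ of $b_v^*$ with probability at least a constant times $n^{-5}$. Thus $\mathcal P\ge2^{-O(n\log n)}\ge2^{-n^2}$.

*Part II: The tree.* There is one factor $z_i$ for each variable. All leaves are narrow, and the other nodes have the interval $[-\theta,100]$. Attach the following branches to node $0$:

* a leaf with load $1$, through a pipe with $\phi=65$;
* for each clause $\{i,j,l\}$, a leaf with load $z_i+z_j+z_l$, through a pipe with $\phi=65$;
* for each variable $i$, a path of two pipes with $\phi=1$, with load $7-4z_i$ at its middle node and load $1+3z_i$ at its leaf.

Add to every load an independent noise with standard deviation $n^{-4}$.

First consider a feasible load with $\theta=0$ and zero noise. The first leaf forces $x_0=65$. Each clause leaf then forces $z_i+z_j+z_l=1$. The bounds at the middle node of path $i$ give $-1/3\le z_i\le3$, so both flows on this path are nonnegative. Therefore

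$$65=(8-z_i)^2+(1+3z_i)^2=65+10z_i(z_i-1),$$

and $z_i\in\{0,1\}$.

Each of these conclusions involves only one branch and the first leaf. By compactness, there is an absolute $\theta>0$ with the following property. If the load is feasible and all noises have modulus at most $\theta$, then each $z_i$ is within $1/5$ of $\{0,1\}$ and each clause sum is within $1/5$ of $1$. Rounding gives a satisfying assignment. So (9) holds for unsatisfiable formulas.

If $z$ is a satisfying assignment and the noise is zero, all loads are at least $1$, and the state with $x_0=65$ has distance at least $\theta$ from every bound. As in Part I, changing the factors and noises by at most $n^{-4}$ preserves feasibility, and the loads stay positive. This event has probability at least $2^{-O(n\log n)}$. □

Case (b) lies within the hypotheses of the star-shapedness theorem of [10]. Thus star-shapedness alone does not make relative approximation tractable. Case (a) gives the dichotomy.

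**Corollary 2.** *Assume $\mathsf P\ne\mathsf{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. For instances on $\mathcal G$ with independent loads, no junctions and $C=\mathbb R^n$, the following statements about deterministic algorithms are equivalent:*

1. *$\mathcal G$ has bounded treewidth.*
2. *$\mathcal P$ can be computed with error $2^{-d}$ in time polynomial in $L,\kappa$ and $d$.*
3. *Whenever all $c_{ij}\ge1/\kappa$, the number $\mathcal P$ can be approximated within a factor $2$ in time polynomial in $L$ and $\kappa$.*

*Proof.* Statement 1 implies the other two by Theorems 4.4 and 4.6. The graphs that exclude a fixed planar graph as a minor have bounded treewidth [16]. So if statement 1 fails, $\mathcal G$ contains all planar graphs. Either algorithm would then decide the problem of Theorem 5.1(a) in polynomial time. □

The last theorem explains why Theorem 4.6 has $1/\varepsilon$ in place of $\log(1/\varepsilon)$, and why $\kappa$ appears in the running times. Its proof adapts the idea behind the hardness of knapsack volumes [8].

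**Theorem 5.2.** *Assume $\mathsf P\ne\mathsf{NP}$. Consider stars with independent loads, $C=\mathbb R^n$ and all $c_{ij}\ge1/\kappa$. If the center may be a junction, no deterministic algorithm computes $\mathcal P$ with error $2^{-d}$ in time polynomial in $L,\kappa$ and $d$. Without junctions, none does so in time polynomial in $L,\log\kappa$ and $d$.*

*Proof.* Take a Subset Sum instance with positive integers $w_1,\dots,w_k$, where $k\ge2$, and target $0<w^*<N:=1+\sum_iw_i$. It suffices to decide, for each $m\in\{1,\dots,k\}$, whether there is a solution with $m$ elements. Put

$$a_i=2k+w_i/N,\qquad t^*=2km+w^*/N,\qquad a(S)=\sum_{i\in S}a_i.$$

These solutions are exactly the sets with $a(S)=t^*$. All other sets satisfy $|a(S)-t^*|\ge1/N$.

Let $|t-t^*|<1/N$. Take a star with $\phi_e=1$ whose center is a junction with interval $\{0\}$. One leaf is node $0$, with interval $[-4k^2,(t-k)^2]$. The other leaves have intervals $[-(a_i-1)^2,1]$ and loads $\zeta_i-1$. After normalization, some $\kappa=\mathrm{poly}(k)$ satisfies all requirements. The probability is

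$$\mathcal P(t)=\mathbb P\Big(0\le\zeta_i\le a_i\text{ for all }i,\ \sum_i\zeta_i\le t\Big).$$

Let $\gamma$ be the standard Gaussian density. Inclusion-exclusion gives

$$\mathcal P(t)=\sum_{S:\,a(S)\le t}(-1)^{|S|}G_S(t-a(S)),\qquad G_S(u)=u^k\int_{\theta\ge0,\ \sum\theta_i\le1}\ \prod_i\gamma(a_i1_S(i)+u\theta_i)\,d\theta.$$

Each $G_S$ is entire, and $G_S^{(k)}(0)=\prod_i\gamma(a_i1_S(i))\ge2^{-\mathrm{poly}(k)}$. On each side of $t^*$, the function $\mathcal P$ therefore agrees with an entire function, which is bounded by $2^{\mathrm{poly}(k)}$ on the unit disc about $t^*$. The jump of the $k$-th derivative at $t^*$ is

$$(-1)^m\sum_{S:\,a(S)=t^*}G_S^{(k)}(0).$$

It is zero if there is no solution, and otherwise its modulus is at least $2^{-\mathrm{poly}(k)}$.

Use one-sided differences of order $k$ with step $\delta<1/(2kN)$ and values of accuracy $2^{-d}$. By Cauchy's estimate, they determine the jump with error at most $2^{\mathrm{poly}(k)}\delta+2(2/\delta)^k2^{-d}$. Polynomially large $\log(1/\delta)$ and $d$ thus decide Subset Sum.

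For the second claim, give the center the load $\mathcal N(0,\sigma^2)$ with $\sigma=2^{-d}$. The feasibility event changes only if the modulus of this load is at least $\min\{k,|\sum_i\zeta_i-t|\}$. This has probability $O(\sigma)$. The same reduction therefore works, and $\log\kappa$ is polynomially bounded. □

## 6. Conclusion.

In pressure coordinates, the probability of feasibility becomes a sum of explicit integrals, and the cycles enter through spanning trees. For independent nondegenerate Gaussian loads of unrestricted sign and polynomially bounded $\kappa$, this gives a polynomial-time algorithm for the digits of the probability on graphs of bounded treewidth. Among minor-closed classes, no other class admits such an algorithm unless $\mathsf P=\mathsf{NP}$.

Convexity of the feasible set is not needed. Homogeneity and star-shapedness keep the Gaussian mass near its boundary small. For separated bounds, this yields relative error estimates even with junctions and sign restrictions.

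Our hardness results concern the digits of $\mathcal P$ and its relative approximation. They do not decide whether $1-\mathcal P$ can be approximated with relative error on planar graphs. Compressors on cycles and nonzero deterministic loads are also not covered.
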